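# Growth of the Diagnosis Deadline in Discrete Event Systems with Delayed Observations from Multiple Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least number of steps $\kappa(d)$ needed to diagnose a fault is studied as a function of the bound $d$ on the observation delay. The plant is a fixed live finite automaton that is diagnosable for every $d$. Its observable events are partitioned among $m$ sites, which report over separate first-in-first-out channels without timestamps. With one site, the delay is simply added to the deadline. For $m\ge2$, we determine the largest possible growth of $\kappa(d)$ for every partition. It is of order $d^{m-1}$ if every site observes a single event. If exactly one site observes several events, it is $d\log d$ for $m=2$ and $d^m$ for $m\ge3$. In all other cases it is $2^{\Theta(d)}$. We also show that every rational $\gamma\ge1$ is the exact growth exponent of some plant with sufficiently many single-event sites.

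## I. Introduction

A fault alarm is useful only if it comes early enough. For discrete event systems (DES), diagnosability [1] requires that faults be detected after boundedly many steps, and $K$-diagnosability [2] fixes the deadline $K$. Wang, Baldi, Yu and Yin [3] introduced $K^T$-diagnosability, where observations travel a distance $D$ with efficiency $T$ and arrive within $d=\lceil D/T\rceil$ steps. They verify this property for given $K$ and $T$, and note that it is monotone in $T$. The two parameters raise a quantitative question: *how fast must the deadline grow as transmission slows down?*

Diagnosis under delay has been studied in decentralized [4], [5], distributed [6], [7] and networked settings [8], [9]. The closest observation model is that of Nunes et al. [8], where messages from different sites may overtake each other. These works treat prescribed delay bounds, while for unbounded delays diagnosability is undecidable [10]. To our knowledge, the growth of the deadline with the delay bound has not been determined. A related growth question has been answered for connected vector addition systems with states (VASS), whose termination time is either at least exponential or polynomial with an integer exponent [11], [12].

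We answer the question for plants that stay diagnosable under every finite delay. Let $m$ be the number of sites, and let $r$ be the number of sites that observe more than one event. The largest possible growth of the deadline is as follows (Lemma 1 and Theorem 1).

| Architecture | Largest growth |
|---|---|
| $m=1$ | $\kappa(0)+d$, for every plant |
| $m\ge2,\ r=0$ | $\Theta(d^{m-1})$ |
| $m=2,\ r=1$ | $\Theta(d\log d)$ |
| $m\ge3,\ r=1$ | $\Theta(d^{m})$ |
| $r\ge2$ | $2^{\Theta(d)}$ |

In contrast with VASS, the exponent of an individual plant need not be an integer. Every rational $\gamma\ge1$ occurs, given enough single-event sites (Theorem 2).

Section II fixes the model, and Section III defines the deadline. Section IV develops the upper bounds and the matching constructions. Section V lists open directions.

## II. Preliminaries

The plant is a finite automaton $G=(X,E,\alpha,X_0)$ whose language $\mathcal L(G)$ is live, that is, every string can be extended. The events are split into observable events $E_o$ and unobservable events $E_{uo}$.

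A string is *faulty* if it contains the fault $f\in E_{uo}$, and *healthy* otherwise. We assume that a faulty string exists. For faulty $s$, let $\Delta(s)$ be the number of events after the first $f$. Only the language matters below. We therefore take $G$ to be deterministic and accessible, with $n$ states, each recording whether $f$ has occurred.

An *architecture* is a partition $E_o=E_1\cup\dots\cup E_m$ into nonempty sets, one for each site. The $r$ sites with $|E_i|\ge2$ are listed first. Let $P$ and $P_i$ be the projections onto $E_o$ and $E_i$, and let
$$\#s=(|P_1(s)|,\dots,|P_m(s)|)$$
be the *count vector* of $s$. We write $\preceq$ for the prefix relation, $u[t]$ for the prefix of $u$ of length $t$, and $\overline L$ for the prefix-closure of $L$. Asymptotic constants may depend on the plant.

All plants constructed below have the form
$$\mathcal L(G)=L_H\cup fL_F, \tag{1}$$
where $L_H,L_F\subseteq E_o^*$ are nonempty, regular, prefix-closed and live. Such a plant has no unobservable cycle. It need not use every event of the architecture.

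### A. Illustrative example

In each cycle, the controller of a dosing unit either idles ($e_1$) or orders a dose ($e_2$). A flow meter emits one pulse ($e_3$) per dose. If the valve breaks at start-up, the meter emits one spurious pulse, and afterwards two pulses per dose.

**Example 1** (System model). The unit is described by (1) with
$$L_H=\overline{\{e_1,\ e_2e_3\}^*},\qquad L_F=\overline{e_3\{e_1,\ e_2e_3e_3\}^*}.$$
Without delay, the first observation reveals the fault. □

## III. Diagnosis Deadline with Delayed Observations

### A. Diagnosis with Several Sites

Each site sends its events to one diagnoser over a first-in-first-out channel, with a delay of at most $d=\lceil D/T\rceil$ plant steps. The diagnoser knows only the received events and their order of arrival.

**Definition 1** (Received strings). A string $w$ belongs to $R_d(s)$ if it is spelled by a list of distinct observable positions of $s$ such that:

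- **(R1)** every observable position $p\le|s|-d$ is listed;
- **(R2)** if $q$ is listed, and $p<q$ is an observable position that belongs to the same site or satisfies $q-p>d$, then $p$ is listed before $q$.

Note that $P(s)\in R_d(s)\subseteq R_{d+1}(s)$.

**Definition 2** (Deadline). A faulty $s\in\mathcal L(G)$ is *$d$-ambiguous* if $R_d(s)\cap R_d(s')\ne\emptyset$ for some healthy $s'\in\mathcal L(G)$. The plant is *$K^T$-diagnosable* if no $d$-ambiguous string has $\Delta(s)\ge K$. The least such $K$ is the *deadline*
$$\kappa(d)=1+\sup\{\Delta(s)\mid s\text{ is $d$-ambiguous}\}.$$
The plant is *delay-tolerant* if $\kappa(d)<\infty$ for every $d$.

**Remark 1.** A plant that is not delay-tolerant has $\kappa(d)=\infty$ for all large $d$, so the growth question concerns only delay-tolerant plants. If the sites lie at different distances $D_i>0$, the deadline lies between $\kappa(\min_i\lceil D_i/T\rceil)$ and $\kappa(\max_i\lceil D_i/T\rceil)$. The orders of growth below then hold with $1/T$ in place of $d$. □

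### B. Diagnosis with One Site

For $m=1$, the set $R_d(s)$ consists of the observations of the prefixes of $s$ of length at least $|s|-d$. Definition 2 then coincides with the definition in [3], and the deadline is elementary to describe.

**Lemma 1.** If $m=1$, then $\kappa(d)=\kappa(0)+d$.

*Proof.* Let $s^-$ be a faulty string $s$ without its last $d$ events, or the empty string if $|s|<d$. The observations of healthy strings form a prefix-closed set. Hence $s$ is $d$-ambiguous exactly when $P(s^-)$ is in this set, that is, when $s^-$ is healthy or $0$-ambiguous. In the first case $\Delta(s)<d$, and in the second $\Delta(s)=\Delta(s^-)+d$. By liveness, every $0$-ambiguous string can be extended by $d$ events. ∎

**Example 2** (One site). If a single site observes the dosing unit, then $\kappa(d)=d+1$. □

## IV. Growth of the Diagnosis Deadline

We first replace ambiguity by a condition on pairs of paths, from which the upper bounds follow. We then introduce a machine model for building plants with prescribed deadlines.

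### A. Confusions

Let $\delta\ge1$. Two strings $u,v\in E_o^N$ are *$\delta$-close* if, for all $i$ and $0\le t\le N-\delta$,
$$P_i(u[t])\preceq P_i(v[t+\delta]),\qquad P_i(v[t])\preceq P_i(u[t+\delta]). \tag{2}$$
Call the $j$th positions of site $i$ in $u$ and in $v$ *partners*. Condition (2) says that every position $p\le N-\delta$ of either string has a partner that carries the same event and lies within distance $\delta$.

With $U(t)=\#u[t]$ and $V(t)=\#v[t]$, condition (2) gives
$$U(t)\le V(t+\delta),\qquad V(t)\le U(t+\delta). \tag{3}$$
In particular, $|U_i(t)-V_i(t)|\le\delta$ for all $t\le N$. Moreover, $U_i(t)=V_i(t)$ whenever site $i$ is silent in both strings at positions $t+1,\dots,t+\delta$.

Let $G_o$ be the graph on $X$ with an edge $x\xrightarrow{e}x'$, for $e\in E_o$, whenever a string of $E_{uo}^*e$ leads from $x$ to $x'$. This string can be chosen of length at most $n$.

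A *$\delta$-confusion* is a pair of paths $x_0,\dots,x_N$ and $y_0,\dots,y_N$ of $G_o$ from the initial state such that their labels $u,v$ are $\delta$-close and every $y_t$ is healthy. Its *duration* is the number of $t$ for which $x_t$ is faulty. Let $\Lambda(\delta)$ be the supremum of the durations. For a plant (1), this is the supremum of the lengths of $\delta$-close pairs in $L_F\times L_H$.

**Lemma 2.**

(a) $\kappa(2n\delta)\ge\Lambda(\delta)-\delta$.

(b) If $G$ is delay-tolerant or has no unobservable cycle, then $\kappa(d)\le n(\Lambda(2d)+d+1)+d$ for $d\ge1$.

*Proof.* (a) Take a $\delta$-confusion of length $N$ and duration $\ell>\delta$, and realize each edge by at most $n$ events. Let $s$ realize the first $N-\delta$ edges of the first path, and let $s'$ realize the whole second path. Then $\Delta(s)\ge\ell-\delta$, and $s'$ is healthy.

List the partners in $v$ of positions $1,\dots,N-\delta$ of $u$, in this order. The list spells $P(s)$, respects the order within each site, and contains every position $p\le N-2\delta$ of $v$. If $q$ is listed and $q-p>2\delta$, then $p$ is listed and its partner precedes that of $q$. Each edge takes at most $n$ steps, so (R1) and (R2) hold in $s'$ with $d=2n\delta$. Thus $s$ is $2n\delta$-ambiguous.

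(b) Let $w\in R_d(s)\cap R_d(s')$, with $s$ faulty and $s'$ healthy. Put $u=P(s)$, $v=P(s')$ and $N=|w|$. Erasing unobservable events preserves (R1) and (R2), so $w\in R_d(u)\cap R_d(v)$ and $|u|\le N+d$.

In either list $p_1,\dots,p_N$, all positions below $p_j-d$ precede $p_j$, and no position above $p_j+d$ does. Hence $|p_j-j|\le d$. For $t\le N-2d$, we obtain
$$P_i(u[t])\preceq P_i(w[t+d])\preceq P_i(v[t+2d]),$$
and symmetrically. So $u[N]$ and $v[N]$ are $2d$-close, and $s$ has at most $\Lambda(2d)+d$ observable events after the fault.

The bound follows unless $s$ has $n$ consecutive unobservable events after the fault and before its last $d$ events. In that case $s=s_1s_2s_3$, where $s_1$ is faulty, $s_2$ labels an unobservable cycle, and $|s_3|\ge d$. Then $P_i(s_1)\preceq P_i(w)\preceq P_i(s')$ for all $i$, so $P(s_1)\in R_{|s'|}(s')$. All strings $s_1s_2^j$ are therefore $|s'|$-ambiguous. This is impossible under either hypothesis. ∎

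The next lemma adapts the twin-plant cycle criterion [13] to reordered observations.

**Lemma 3.** Suppose that paths of $G_o$ labelled $u_0$ and $v_0$ lead from the initial state to a faulty and a healthy state, respectively. Suppose that these states lie on nonempty closed walks labelled $u_1$ and $v_1$, with
$$\#u_1=\#v_1,\qquad P_i(u_0u_1^\omega)=P_i(v_0v_1^\omega)\quad\text{for all }i. \tag{4}$$
Then $G$ is not delay-tolerant.

*Proof.* Every position of the two infinite strings has a partner with the same event. Shifting a sufficiently late position by $|u_1|$ shifts its partner by $|v_1|=|u_1|$. The distance between partners is thus bounded by some $\delta$. Hence $\Lambda(\delta)=\infty$, and Lemma 2(a) applies. ∎

Given $\#u_1=\#v_1$, a single-event site satisfies (4) if its event occurs in $u_1$, or occurs equally often in $u_0$ and $v_0$.

### B. Upper Bounds

**Lemma 4.** Let $G$ be delay-tolerant. Then:

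(a) $\Lambda(\delta)\le2^{O(\delta)}$;

(b) $\Lambda(\delta)=O(\delta^m)$ if $r\le1$;

(c) $\Lambda(\delta)=O(\delta\log\delta)$ if $r\le1$ and $m=2$.

*Proof.* Fix a $\delta$-confusion.

(a) For $t\le N-\delta$, one of $P_i(u[t])$ and $P_i(v[t])$ extends the other by a string $z_i$ of length at most $\delta$. Record $x_t$, $y_t$ and, for each site, the string $z_i$ and the side that is ahead. There are $2^{O(\delta)}$ possible records.

Suppose that a record with faulty $x_t$ recurs after at least $\delta$ positions. Let $u_0=u[t]$ and $v_0=v[t]$, and let $u_1,v_1$ be the intervening segments. If, say, $P_i(u_0)=P_i(v_0)z_i$, then $z_iP_i(u_1)=P_i(v_1)z_i$. Hence $|P_i(u_1)|=|P_i(v_1)|$ and $P_i(u_0u_1^j)=P_i(v_0v_1^j)z_i$ for all $j$. If site $i$ is silent in the segments, then $z_i$ is empty by (3). So (4) holds, contrary to Lemma 3. The duration is therefore at most $\delta\,2^{O(\delta)}$.

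(b) Take a maximal sequence $t_1<\dots<t_J$ in $[\delta,N-\delta]$, with spacing $3\delta$, such that every $x_{t_j}$ is faulty. The duration is at most $3\delta(J+1)$. By (3), there is $t_j'$ with $|t_j'-t_j|\le\delta$ and $V_1(t_j')=U_1(t_j)$. Then $P_1(u[t_j])=P_1(v[t_j'])$.

Call $(t_j,t_j')$ a *checkpoint*, and put $\lambda_j=U(t_j)-V(t'_j)$. The first coordinate of $\lambda_j$ is zero, and the others lie in $[-2\delta,2\delta]$. Let $u^j,v^j$ be the segments between checkpoints $j$ and $j+1$. Since $t'_{j+1}\ge t_j+2\delta$ and $t_{j+1}\ge t'_j+2\delta$, both are nonempty, and (3) gives, coordinatewise,
$$|\lambda_j|\le\#u^j+\#v^j. \tag{5}$$

Suppose that a triple $(x_{t_j},y_{t'_j},\lambda_j)$ recurs. The intervening closed walks have equal count vectors and equal projections onto site 1. Every other site either occurs in them, or has a zero coordinate in $\lambda_j$ by (5). This contradicts Lemma 3. Hence $J\le n^2(4\delta+1)^{m-1}$.

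(c) Let $E_2=\{a\}$, and identify $\lambda_j$ with its second coordinate. Form a graph on the pairs consisting of a faulty and a healthy state. It has at most $\nu=n^2$ vertices and three kinds of edges:

- both components read the same event of $E_1$, with weight $0$;
- the first component alone reads $a$, with weight $+1$;
- the second component alone reads $a$, with weight $-1$.

The segments $u^j,v^j$ combine into a walk of weight $\lambda_{j+1}-\lambda_j$. By (5), it has at least $|\lambda_j|$ edges labelled $a$.

Let $S$ be a strongly connected component containing a checkpoint. By Lemma 3, $S$ has no closed walk of weight zero with an $a$-edge. Cycles of both signs would give such a walk: repeat them to obtain closed walks of both signs through one vertex, and combine suitable multiples. So all cycles of $S$ with an $a$-edge have nonzero weights of the same sign.

A walk in $S$ with $z$ edges labelled $a$ decomposes into a simple path and simple cycles, at least $z/\nu-1$ of which contain an $a$-edge. Its weight has absolute value at least $z/\nu-1-\nu$.

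Suppose that $k$ checkpoints in $S$ satisfy $2^b\le|\lambda_j|<2^{b+1}$, for an integer $b\ge0$. The walk from the first to the last stays in $S$ and has at least $(k-1)2^b$ edges labelled $a$. Its weight has absolute value at most $2^{b+2}$. Hence $k\le1+\nu(\nu+5)$.

There are at most $\nu$ components and $O(\log\delta)$ values of $b$. At most $\nu$ checkpoints have $\lambda_j=0$, because triples do not recur. Thus $J=O(\log\delta)$. ∎

When every site observes a single event, a factor $\delta$ can be saved in (b). The induction below removes edges by linear ranking functions, as in [11], [12]. The saving comes from the case of rank two.

**Lemma 5.** If $G$ is delay-tolerant, $r=0$ and $m\ge2$, then $\Lambda(\delta)=O(\delta^{m-1})$.

*Proof.* Let $A$ and $B$ be subgraphs of $G_o$ on faulty and healthy states, respectively. Their *rank* is the dimension spanned by the count vectors of all their cycles. Suppose that the two paths of a $\delta$-confusion stay in $A$ and $B$ during a time interval $I$. We show by induction on $j\ge1$ that rank at most $j$ implies
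$$|I|=O(\delta^{\max\{1,j-1\}}).$$
The lemma is the case $j=m$. The constants are uniform because there are finitely many subgraphs.

Cutting $I$ at the at most $2n$ steps where a path changes component, we may assume that $A$ and $B$ are strongly connected and contain edges. Let $C_A,C_B$ be the cones generated by the count vectors of their simple cycles.

Suppose first that the relative interiors of the cones meet. Then some strictly positive combinations of all simple cycles of $A$ and of $B$ have equal count vectors. The coefficients can be taken rational, and hence integer. Euler tours give closed walks with equal count vectors that use all edges of $A$ and of $B$. We base them at the states where $I$ starts.

An event absent from these walks is absent from both paths during $I$. If $|I|\ge\delta$, its two counts agree at the start of $I$ by (3), contrary to Lemma 3. So $|I|<\delta$. This covers rank one, where the cones are the same ray. From now on, the relative interiors are disjoint.

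*Rank two.* Normalizing the coordinate sum to one turns the cones into two segments on a line, each possibly a point. Divided by $|I|$, the count vectors of the two paths over $I$ lie within $O(1/|I|)$ of these segments and within $O(\delta/|I|)$ of each other. If the segments are disjoint, this gives $|I|=O(\delta)$.

Otherwise they meet in a common endpoint $\rho$, which is realized by a simple cycle in each graph. Suppose that every event of $A$ and $B$ has a positive coordinate in $\rho$. From the start of $I$, walk to these cycles inside $A$ and $B$, and repeat them so that their count vectors agree. As above, Lemma 3 gives $|I|<\delta$.

It remains to treat an event $c$ of $A$ or $B$ whose coordinate vanishes at $\rho$. This coordinate is a nonconstant affine function on the line and is nonnegative on both segments. The segments thus lie on the same side of $\rho$, so one of them is the point $\rho$. The corresponding path contains no $c$ during $I$. By (3), neither path contains $c$ once $I$ is shortened by $\delta$ at both ends. Deleting the $c$-edges leaves rank at most one, so $|I|=O(\delta)$.

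*Rank $j\ge3$.* For convex cones with disjoint relative interiors, there is a linear functional $\phi$ with $\phi\ge0$ on $C_A$ and $\phi\le0$ on $C_B$ that does not vanish identically on $C_A\cup C_B$ [14, Theorems 11.3 and 11.7]. Weight the edges of $A$ by $\phi$ and those of $B$ by $-\phi$. No cycle is negative. Adding differences of shortest-path potentials makes all edge weights nonnegative without changing cycle weights.

By (3), the total new weight of the two paths over $I$ is $O(\delta)$. Hence only $O(\delta)$ steps use an edge of positive weight. Between these steps, the paths stay in subgraphs whose cycles lie in $\ker\phi$, and these have rank at most $j-1$. By induction, $|I|=O(\delta)\cdot O(\delta^{j-2})$. ∎

### C. Token Machines

Long close pairs will be built block by block.

**Lemma 6.** Let $u=u_1\cdots u_N$ and $v=v_1\cdots v_N$, with blocks in $E_o^*$ of lengths between $1$ and $b$. Suppose that, for all $i$ and $t\le N-h$,
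$$P_i(u_1\cdots u_t)\preceq P_i(v_1\cdots v_{t+h}),$$
and likewise with $u$ and $v$ exchanged. Then $u[N]$ and $v[N]$ are $b(2h+1)$-close.

*Proof.* Let $\ell_t,\ell'_t$ be the total lengths of the first $t$ blocks of $u$ and $v$. A position $p\le N-b(2h+1)$ of $u$ lies in a block $t\le N-h$. Summing the hypothesis over the sites gives $\ell'_t\le\ell_{t+h}$. Therefore
$$\ell'_{t+h}\le\ell_{t+h}+bh\le p+b(2h+1).$$
This proves the first half of (2), and the second is symmetric. ∎

A *token machine* consists of finitely many queues and a finite directed graph with an initial vertex and no dead ends. For each queue, every edge specifies a string that it *produces* and a string that it *consumes*.

Let $h\ge1$. A path of length $N$ from the initial vertex is *$h$-timely* if, for each queue and each $t\le N-h$:

- the string produced by the first $t$ edges is a prefix of the string consumed by the first $t+h$ edges;
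- the same holds with production and consumption exchanged.

Let $M(h)$ be the supremum of the lengths of $h$-timely paths. It is nondecreasing in $h$.

A queue over one letter is a *counter*. Its *lag* $z(t)$ is the number of tokens produced minus the number consumed by the first $t$ edges. Let $p_h(t)$ and $c_h(t)$ be the numbers produced and consumed by the next $h$ edges. For a counter, timeliness means
$$-p_h(t)\le z(t)\le c_h(t)\qquad(t\le N-h). \tag{6}$$
Thus a large lag can be kept only by continual activity on that counter. This is the feature that VASS lack.

**Lemma 7.** Consider a token machine with $k$ queues and with $M(h)<\infty$ for all $h$. There are a delay-tolerant plant and an integer $C\ge1$ such that
$$M(\lfloor d/C\rfloor)-d\le\kappa(d)\le C\,(M(Cd)+d)\qquad(d\ge C),$$
in each of the following architectures:

(a) one site with two events, and one further site per queue, with one event for a counter and two events otherwise;

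(b) $2k+1$ single-event sites, provided that all queues are counters.

*Proof.* By Lemma 2, it suffices to give a plant (1) and a constant $b$ with
$$\Lambda(b(2h+1))\ge M(h),\qquad \Lambda(\delta)=O(M(2\delta+1)+\delta).$$
In both constructions, $b$ is the largest block length.

(a) Give the edges distinct nonempty codes of equal length over site 1. Encode the letters of each queue likewise over its own site. The *faulty block* of an edge is its code followed by what it produces. The *healthy block* is its code followed by what it consumes. Let $L_F$ and $L_H$ be the prefix-closures of the corresponding images of paths. Lemma 6 gives the first inequality.

Conversely, take a $\delta$-close pair of length $N$, and put $N'=\lfloor(N-\delta)/b\rfloor-1$. Closeness at site 1 forces the first $N'+1$ blocks of both strings to describe the same edges. For $t\le N'$, the first positions of block $t+1$ are partners, so $|\ell_t-\ell'_t|\le\delta$. For $t\le N'-2\delta$, it follows that $\ell_t+\delta\le\ell'_{t+2\delta}$, and symmetrically. By (2), the first $N'$ edges form a $2\delta$-timely path.

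(b) Use the events $e,a_1,a_1',\dots,a_k,a_k'$, and put
$$L_H=\overline{\{e,\ a_1a_1',\ \dots,\ a_ka_k'\}^*}.$$
The faulty block of an edge is $e$, followed by one $a_i$ for each token produced and one $a'_i$ for each token consumed on counter $i$. These blocks define $L_F$ as before. The healthy block is $e$, followed by one pair $a_ia_i'$ for each token produced. Lemma 6 again gives the first inequality.

Conversely, take a $\delta$-close pair $(u,v)$ of length $N$, and let $|\cdot|_a$ count occurrences of $a$. For $p\le N-2\delta-1$,
$$|u[p]|_{a_i}\le|v[p+\delta]|_{a_i}\le|v[p+\delta+1]|_{a'_i}\le|u[p+2\delta+1]|_{a'_i}.$$
The same holds with $a_i$ and $a_i'$ exchanged. Since blocks are nonempty, the first $\lfloor N/b\rfloor$ blocks of $u$ describe a $(2\delta+1)$-timely path. ∎

We also use the classical reflected Gray code in the following form. A *sweep of dimension $k$* has a finite control $\sigma\in\{\pm1\}^k$, initially $(1,\dots,1)$, and drives a point $z\in\mathbb Z^k$, initially $0$. Move $i$, which is always allowed, adds $\sigma_i$ to $z_i$ and reverses $\sigma_1,\dots,\sigma_{i-1}$. A sweep has two properties.

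**(S1)** *It never revisits a point.* In any nonempty sequence of moves, let $i$ be the largest index used. Then $\sigma_i$ is constant, so $z_i$ changes.

**(S2)** *It can make $g^k-1$ moves inside $\{0,\dots,g-1\}^k$.* By induction on $k$, from a corner with all directions pointing inward, it can tour the cube and end at a corner with all directions pointing outward. Indeed, alternate tours of the first $k-1$ coordinates with move $k$, which turns those directions inward again.

### D. Tight Orders of Growth

The dosing unit provides the first extremal plant.

**Example 3** (A separate site for the meter). Let $E_1=\{e_1,e_2\}$ and $E_2=\{e_3\}$. We show that $\kappa(d)=\Theta(d\log d)$.

Take a $\delta$-close pair $(u,v)$ of length $N$. Put $h=2\delta+2$ and $c(t)=|u[t]|_{e_2}$. For $t\le N-h$, the prefix $u[t+2]$ contains at least $2c(t)+1$ pulses. So does $v[t+2+\delta]$, which has at least as many doses as pulses. Hence
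$$2c(t)+1\le c(t+h)\le c(t)+h.$$
This gives $2^j\le c(jh)+1\le h$ whenever $(j+1)h\le N$, so $N=O(\delta\log\delta)$.

Conversely, let $g=2^J$. Start with the block pair $(e_3e_1,e_1)$, and append rounds $j=0,\dots,J$ of $g$ block pairs each. In round $j$, let $2^j$ pairs be $(e_2e_3e_3,e_2e_3)$ and the others $(e_1,e_1)$.

By the end of round $j$, the faulty string has $2^{j+2}-1$ pulses. The healthy string has this many by the end of round $j+1$, and it is never ahead. Lemma 6 with $h=2g$ gives $\Lambda(12g+3)\ge g(J+1)$. The claim follows from Lemma 2. □

**Theorem 1.** Fix an architecture with $m\ge2$ sites, $r$ of which observe more than one event. For $r\le1$, let
$$\Phi(d)=\begin{cases}d^{m-1},& r=0;\\ d\log d,& r=1,\ m=2;\\ d^m,& r=1,\ m\ge3.\end{cases}$$
Then every delay-tolerant plant has $\kappa(d)=O(\Phi(d))$, and some delay-tolerant plant has $\kappa(d)=\Theta(\Phi(d))$. For $r\ge2$, every delay-tolerant plant has $\kappa(d)\le2^{O(d)}$, and some delay-tolerant plant has $\kappa(d)=2^{\Theta(d)}$.

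*Proof.* The upper bounds follow from Lemmas 2, 4 and 5. Example 3 attains the bound for $r=1$, $m=2$. Three constructions remain.

*Case $r=0$.* Let $E_i=\{a_i\}$ and $L_H=\overline{(a_1\cdots a_m)^*}$. The language $L_F$ encodes the moves of a sweep of dimension $m-1$. A move that increases or decreases $z_i$ is written as $a_1\cdots a_m$ with $a_i$ doubled or deleted, respectively. After $t$ blocks, $a_m$ has occurred $t$ times, and $a_i$ has occurred $t+z_i$ times for $i<m$.

In a $\delta$-close pair, (3) gives $|z_i|\le2\delta+1$ after every complete block. So $\Lambda(\delta)=O(\delta^{m-1})$ by (S1). Conversely, the tour in (S2), paired with the blocks $a_1\cdots a_m$, satisfies Lemma 6 with $h=g$. Hence $\Lambda(\delta)=\Theta(\delta^{m-1})$, and Lemma 2 applies.

*Case $r=1$, $m\ge3$.* Use a machine with $k=m-1\ge2$ counters. Its initial edge produces one token on each counter and enters phase 1. Afterwards it alternates between phases 1 and 2, as follows.

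- In phase $i$, a loop produces and consumes one token on every counter except counter $i$.
- The edge from phase 1 to phase 2 does nothing.
- An edge from phase 2 to phase 1 makes a move of a $k$-dimensional sweep. A step $+1$ produces two tokens on the corresponding counter, and a step $-1$ consumes two.

All lags are odd after the initial edge. By (6), an $h$-timely path therefore has fewer than $h$ consecutive loops. Also by (6), its lags lie in $[-2h,2h]$ up to time $N-h$. By (S1), it makes $O(h^k)$ sweep moves up to that time. Hence $M(h)=O(h^{k+1})$.

Conversely, follow the tour in (S2), taking $2g$ loops in every phase. The lags lie in $[0,2g]$, and any $8g+4$ consecutive edges consume at least $2g$ tokens on each counter. By (6),
$$M(8g+4)\ge(g^k-1)(4g+2).$$
So $M(h)=\Theta(h^m)$, and Lemma 7(a) applies.

*Case $r\ge2$.* Use one queue over $\{0,1,\diamond\}$ to hold a growing binary counter. The initial edge produces $\diamond$ and enters the vertex *carry*. The other edges, written as consumed/produced, are:

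- carry to carry: $1/0$ and $\diamond/0\diamond$;
- carry to copy: $0/1$;
- copy to copy: $0/0$ and $1/1$;
- copy to carry: $\diamond/\diamond$.

The first $t\ge1$ edges produce at least $t$ letters and consume $t-1$. In an $h$-timely path, edge $t+1$ must therefore consume the $t$th produced letter, for $1\le t\le N-h$. This determines the edge. Hence the first $N-h$ edges follow the unique ordinary run of the queue automaton.

That run enumerates the binary strings of lengths $\ell=0,1,2,\dots$, and spends $(\ell+1)2^\ell$ edges on length $\ell$. After $t$ edges, its queue has length $\Theta(\log t)$. Timeliness requires this length to be at most $h$ up to time $N-h$. For prefixes of the ordinary run, this condition is also sufficient. So $M(h)=2^{\Theta(h)}$, and Lemma 7(a) applies. ∎

**Remark 2.** Polynomial deadlines are guaranteed for all delay-tolerant plants exactly when $r\le1$. The same boundary appears in trace theory. When events of different sites commute freely, disjointness of rational trace languages is decidable exactly for $r\le1$ [15]. □

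### E. Rational Exponents

Theorem 1 describes the worst plant of each architecture. The exponents of individual plants are far less restricted.

**Theorem 2.** For every rational $\gamma\ge1$, there are an architecture with only single-event sites and a delay-tolerant plant with $\kappa(d)=\Theta(d^\gamma)$.

*Proof.* For $\gamma=1$, use Theorem 1 with $r=0$ and $m=2$. Let $\gamma>1$ and $\theta=1/(\gamma-1)$. By Lemma 7(b), it suffices to find a machine whose queues are counters and for which $M(h)=\Theta(h^{1+1/\theta})$.

We use the classical Engel expansion of $\theta$. The map $x\mapsto\lceil1/x\rceil x-1$ sends a positive rational into $[0,x)$ without enlarging its denominator, and its iterates remain multiples of the reciprocal of that denominator. They therefore reach $0$. In reverse order, the iterates of $\theta$ give numbers $0=\theta_0<\theta_1<\dots<\theta_q=\theta$ and positive integers $k_j$ with
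$$k_j\theta_j=1+\theta_{j-1}\qquad(1\le j\le q). \tag{7}$$

*Construction.* Level 0 has one counter. Level $j\ge1$ has $k_j$ counters, whose lags form the point $z^{(j)}$ of a sweep. A step $+1$ produces a token, and a step $-1$ consumes one.

The initial edge produces one token at level 0. Every later edge has a freely chosen *type* $j\in\{0,\dots,q\}$. It produces and consumes one token on each counter of level $j$, and it makes one freely chosen move of every sweep of higher level. After the initial edge, the following hold:

- the lag $z^{(0)}$ equals $1$;
- sweep $j$ moves exactly on the edges of type less than $j$;
- only edges of type at most $j$ act on level $j$, and each produces at most one and consumes at most one token per counter.

*Upper bound.* Take an $h$-timely path of length $N$. Put $R=\lfloor(N-1)/((q+1)h)\rfloor$ and $t_\rho=1+\rho(q+1)h$ for $0\le\rho<R$. Let $w_j(\rho)$ count the edges of type at most $j$ among edges $t_\rho+1,\dots,t_\rho+(j+1)h$. By (6),
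$$\|z^{(j)}(t)\|_\infty\le w_j(\rho)\qquad(t_\rho\le t\le t_\rho+jh). \tag{8}$$
In particular, $1\le w_0(\rho)\le\dots\le w_q(\rho)\le(q+1)h$.

We claim that there are constants $c_j>0$, depending only on $\gamma$, such that every nonempty set $S$ of indices satisfies
$$\max_{\rho\in S}w_j(\rho)\ge c_j|S|^{\theta_j}. \tag{9}$$
This holds for $j=0$ with $c_0=1$. Assume it for $j-1$. Then the $i$th smallest value of $w_{j-1}$ on $S$ is at least $c_{j-1}i^{\theta_{j-1}}$. Summing and using (7), we obtain
$$\sum_{\rho\in S}w_{j-1}(\rho)\ge\frac{c_{j-1}}{1+\theta_{j-1}}\,|S|^{k_j\theta_j}.$$
The left side counts the moves of sweep $j$ in the disjoint intervals $(t_\rho,t_\rho+jh]$, $\rho\in S$. By (S1) and (8), these moves reach distinct points of norm at most $W=\max_{\rho\in S}w_j(\rho)$. There are at most $(3W)^{k_j}$ such points, which proves (9).

Taking $j=q$ and all indices gives $c_qR^\theta\le(q+1)h$. Hence $N=O(h^{1+1/\theta})$.

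*Lower bound.* Given $R\ge1$, put $g_0=1$ and
$$g_j=\left\lceil\big(1+R(g_0+\dots+g_{j-1})\big)^{1/k_j}\right\rceil.$$
Since the $\theta_j$ increase, (7) gives $g_j=\Theta(R^{\theta_j})$ by induction. After the initial edge, run $R$ rounds, each containing $g_j$ edges of type $j$ for every $j$. A round has length $H=g_0+\dots+g_q=\Theta(R^\theta)$.

Sweep $j$ makes at most $g_j^{k_j}-1$ moves in total. By (S2), the lags of level $j$ can be kept in $[0,g_j]$. Any $2H$ consecutive edges contain a full round, which consumes at least $g_j$ tokens on each counter of level $j$. By (6), the path is $2H$-timely, so $M(2H)\ge RH$.

Finally, choose $R=\lfloor ch^{1/\theta}\rfloor$, with the constant $c>0$ small enough that $2H\le h$. This gives $M(h)=\Omega(h^{1+1/\theta})$. ∎

**Example 4** (Deadline $d^{3/2}$). For $\gamma=3/2$, we have $(\theta_0,\theta_1,\theta_2)=(0,1,2)$ and $k_1=k_2=1$, so seven sites suffice. Keeping the token of level 0 alive raises the lag of level 1 at least once per window of $h$ edges. Keeping that lag alive raises the lag of level 2 to order at least $R^2$ after $R$ windows. This lag cannot exceed $h$, so the fault stays hidden for about $\sqrt h$ windows. □

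## V. Conclusion

This work determined how fast the diagnosis deadline of a delay-tolerant plant can grow with the observation delay, for every partition of the observable events among first-in-first-out channels without timestamps. One channel only adds its delay to the deadline. With several channels, reordering can postpone diagnosis polynomially or exponentially, and every rational exponent of at least one occurs when enough sites are available. It remains open whether irrational exponents occur for $r\le1$, and whether the order of growth of a given plant can be computed in that case.

## References

[1] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen and D. Teneketzis, "Diagnosability of discrete-event systems," *IEEE Trans. Autom. Control*, vol. 40, no. 9, 1995.

[2] F. Cassez and S. Tripakis, "Fault diagnosis with static and dynamic observers," *Fundamenta Informaticae*, vol. 88, no. 4, 2008.

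[3] J. Wang, S. Baldi, W. Yu and X. Yin, "Fault diagnosis and prognosis in partially-observed discrete event systems with delayed observations," arXiv:2608.06295.

[4] R. Debouk, S. Lafortune and D. Teneketzis, "On the effect of communication delays in failure diagnosis of decentralized discrete event systems," *Discrete Event Dyn. Syst.*, vol. 13, 2003.

[5] Y. Hou, Q. Li, Y. Ji, G. Wang and C.-Y. Weng, "A new approach for verification of delay coobservability of discrete-event systems," arXiv:2110.00265.

[6] W. Qiu and R. Kumar, "Distributed diagnosis under bounded-delay communication of immediately forwarded local observations," *IEEE Trans. Syst., Man, Cybern. A*, vol. 38, no. 3, 2008.

[7] J. Wang, S. Baldi, W. Yu and X. Yin, "Distributed fault diagnosis in discrete event systems with transmission delay impairments," *IEEE Trans. Autom. Control*, 2024; arXiv:2608.06035.

[8] C. E. V. Nunes, M. V. Moreira, M. V. S. Alves, L. K. Carvalho and J. C. Basilio, "Codiagnosability of networked discrete event systems subject to communication delays and intermittent loss of observation," *Discrete Event Dyn. Syst.*, vol. 28, no. 2, 2018.

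[9] G. S. Viana, M. V. S. Alves and J. C. Basilio, "Codiagnosability of networked discrete event systems with timing structure," *IEEE Trans. Autom. Control*, vol. 67, no. 8, 2022.

[10] R. Sengupta and S. Tripakis, "Decentralized diagnosability of regular languages is undecidable," in *Proc. IEEE Conf. Decision and Control*, 2002.

[11] T. Brázdil, K. Chatterjee, A. Kučera, P. Novotný, D. Velan and F. Zuleger, "Efficient algorithms for asymptotic bounds on termination time in VASS," in *Proc. LICS*, 2018; arXiv:1804.10985.

[12] F. Zuleger, "The polynomial complexity of vector addition systems with states," in *Proc. FoSSaCS*, 2020; arXiv:1907.01076.

[13] S. Jiang, Z. Huang, V. Chandra and R. Kumar, "A polynomial algorithm for testing diagnosability of discrete-event systems," *IEEE Trans. Autom. Control*, vol. 46, no. 8, 2001.

[14] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

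[15] IJ. J. Aalbersberg and H. J. Hoogeboom, "Characterizations of the decidability of some problems for regular trace languages," *Math. Systems Theory*, vol. 22, 1989.
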